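\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cVb}{\overline{\mathcal V}}
\newcommand{\cG}{\mathcal G}
\newcommand{\yt}{\widetilde y}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}
\title{Nearly root-$n$ regression with probabilistic networks\\ of bounded average degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer effects in network-linked data are commonly separated from homophily by estimating latent positions and using them in a regression. This requires diverging degrees. For the logistic latent space model with probability-weighted peer responses, the known error bound reaches the root-$n$ rate only at average degree of order $\sqrt n$. We show that the rate $n^{-1/2+o(1)}$ is attainable at any fixed positive average degree, although no latent position can then be estimated consistently. The estimator solves a linear program built from counts of small marked trees. It does not use the latent dimension or the latent distribution, which needs only bounded support and a density bounded below on some ball. The cohesion term may be any unknown polynomial, or any entire function of exponential type. The peer effect is identified as soon as the population peer average is not constant. If it is constant, even an oracle that observes the latent variables cannot estimate the peer effect consistently. A lower bound shows that a subpolynomial loss in the rate is unavoidable when the cohesion function is unknown.
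\end{abstract}

\section{Introduction}

In network-linked data, each node of a network carries covariates and a response. Connected nodes often have similar responses, either because they influence one another or because the same unobserved traits drive both ties and responses. Separating these explanations is a basic difficulty in the study of peer effects \citep{manski,shalizi}. A common remedy is to recover the traits from the network and control for them \citep{mcfowland,johnsson,auerbach,leli}.

\citet{zhang} recently combined this remedy with a probabilistic description of peer exposure. The adjacency matrix $\bm A=(a_{ij})$ follows a logistic latent space model \citep{hoff,ma} with edge probabilities $p_{ij}$ and latent positions $\bm z_i$, and
\begin{align}\label{eq:source}
y_i=\bm x_i^\top\bm\beta+\gamma\,\frac{\sum_{j\ne i}p_{ij}y_j}{\sum_{j\ne i}p_{ij}}+\bm z_i^\top\bm\eta+\epsilon_i .
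\end{align}
They estimate the network parameters and substitute them into a quasi-likelihood. Let $d_n$ be the average degree. For bounded node effects and polynomially growing $d_n$, they obtain the rate $n^{-1/2}+d_n^{-1}$, with asymptotic normality when $d_n/\sqrt n\to\infty$. \citet{hayes26} obtain root-$n$ inference in a parallel model for sufficiently dense random dot product graphs, and \citet{paul} correct for the estimation error in latent covariates.

This approach has two limitations. The first is its need for accurate estimates of individual latent positions. In many social networks the number of ties per person does not grow with the population. A positive fraction of the nodes is then isolated under the latent space model, and neither the peer average nor the latent position in \eqref{eq:source} can be estimated consistently. The results above do not even give a consistent estimator of $\gamma$ in this case. The second limitation is that the latent dimension and the linear form of the cohesion term are taken as known, and identification of $\gamma$ is assumed through a noncollinearity condition on unobserved quantities.

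Related work on sparse networks treats other regressors or targets. \citet{cai} expresses the bias of regressions on centrality measures through tree counts, and leaves the bounded-degree case open. \citet{lcl} correct the bias caused by local subgraph counts used as covariates, and \citet{lilunde} prove central limit theorems for means of autoregressive responses down to nearly logarithmic degree. The regressors in \eqref{eq:source} are a ratio and a transcendental function of the edge probabilities, and so are not polynomials that a subgraph count estimates directly.

In this paper, we estimate the regression parameters without estimating any latent position. The contributions are threefold. First, one estimator attains the rate $n^{-1/2+o(1)}$ for $\bm\beta$, $\gamma$, $\|\bm\eta\|_2^2$ and the error variance throughout the range $c\le d_n\le C\sqrt n$. This is the range left open by the inference theory of \citet{zhang}. It includes graphs with no giant component, and all expected degrees are of the same order. Second, the latent dimension may be unknown, and $\bm z^\top\bm\eta$ may be replaced by an unknown entire function of exponential type. Third, we obtain a dichotomy. If the population peer average varies at all with the latent position, then $\gamma$ is estimable at this rate. Otherwise it is not consistently estimable, even from the latent variables themselves. In return, we assume independently sampled nodes whose latent distribution has a continuous component, whereas \citet{zhang} allow a fixed design.

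Several ingredients have precedents. Tree counts were used as moments of sparse network models by \citet{bickel}. The $\sigma$-field generated by rooted tree functions comes from the theory of fractional isomorphism \citep{grebik}, and \citet{sogan} use rooted motifs to identify latent positions. Our instruments extend the peers-of-peers instruments of \citet{bramoulle}. Removing latent variables by solving an integral equation, exactly or approximately, is the idea behind functional differencing \citep{bonhomme,dhaene} and negative controls \citep{egami}. The linear program is in the spirit of \citet{rosenbaum}. The main new step is a nearly Lipschitz stability inequality, Lemma~\ref{lem:key}, which bounds an entire function of the latent position by its correlations with trees that are frequent in a bounded-degree graph.

Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 summarizes. All proofs are in the Supplementary Material.

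\paragraph{Notations.} Let $[n]=\{1,\ldots,n\}$ and $(n)_s=n(n-1)\cdots(n-s+1)$. We write $|E|$ for the Lebesgue measure of a set $E$, and $B(\bm z,\theta)$ for the closed ball with center $\bm z$ and radius $\theta$. For an entire function $F$ on $\mathbb C^r$ and $K>0$, let
\[
\|F\|_{[K]}=\sup_j K^{-|j|}|\partial^jF(\bm 0)|,
\]
where $j$ runs over multi-indices. The function is of exponential type if this norm is finite for some $K$. It is called real if it is real on $\mathbb R^r$.

\section{Sparse network-linked data model}

Let $\xi_i=(\bm x_i,\alpha_i,\bm z_i,\epsilon_i)$, $i\in[n]$, be independent copies of $\xi=(\bm x,\alpha,\bm z,\epsilon)$, where $\bm x\in\mathbb R^p$ and $\bm z\in\mathbb R^r$. Given these variables, the entries $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with
\begin{align}\label{eq:network}
\log\frac{p_{ij}}{1-p_{ij}}=\log\frac{\rho_n}{\kappa}+\alpha_i+\alpha_j+\bm z_i^\top\bm z_j,
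\qquad \kappa=\E e^{\alpha_1+\alpha_2+\bm z_1^\top\bm z_2},
\end{align}
and $a_{ii}=p_{ii}=0$. The normalization makes $d_n=n\rho_n$ the asymptotic average degree. Let $W_{ij}=p_{ij}/\sum_lp_{il}$. The responses satisfy
\begin{align}\label{eq:response}
y_i=\bm x_i^\top\bm\beta^*+\gamma^*(\bm W\bm y)_i+g^*(\bm z_i)+\epsilon_i ,
\end{align}
where $|\gamma^*|<1$ and the cohesion function $g^*$ includes the intercept. Model \eqref{eq:source} is the case $g^*(\bm z)=\beta_0^*+\bm z^\top\bm\eta^*$. Only $\bm A$, the covariates and the responses are observed.

For a square-integrable function $f$ of $\xi$, define
\[
\cL f(\bm u)=\kappa^{-1}\E\{e^{\alpha+\bm u^\top\bm z}f(\xi)\},\quad \bm u\in\mathbb C^r,
\qquad Tf(\xi)=e^{\alpha}\cL f(\bm z),\qquad D=\cL1 .
\]
Thus $d_nTf(\xi_i)$ approximates the expected sum of $f$ over the neighbors of node $i$. The population peer average $m$ and the population response $\yt$ are defined by
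\begin{align}\label{eq:m}
m=\cL\yt/D,\qquad \yt=\bm x^\top\bm\beta^*+\gamma^*m(\bm z)+g^*(\bm z)+\epsilon .
\end{align}
Under the assumptions of Section 3, this is a contraction equation with a unique bounded solution $m$ on $\mathbb R^r$. Since $m(\bm z)\,T1=T\yt$, every $f$ satisfies
\begin{align}\label{eq:basic}
\{(\yt-\bm x^\top\bm\beta^*)\,T1-\gamma^*T\yt\}\,Tf-T1\cdot g^*(\bm z)\,Tf=\epsilon\,T1\cdot Tf .
\end{align}
Expectations of expressions built from $\bm x$ and $\yt$ by products and by $T$ can be estimated by counting trees. The only other factor on the left of \eqref{eq:basic} is $g^*(\bm z)$. We remove it by approximating $g^*(\bm z)Tf$ by $Th$, where $h$ is again such an expression.

\subsection{Computing algorithm}

A \emph{tree} $\tau$ is a finite rooted tree in which each vertex is marked by one of the letters $x^{(0)},x^{(1)},\ldots,x^{(p)},y$. Here $x^{(0)}=1$, and $x^{(l)}$ is the $l$-th covariate. Write $|\tau|$ for the number of vertices. Define the tree function recursively, and the weight, by
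\[
f_\tau=(\text{mark of the root})\prod_{\tau'}Tf_{\tau'},\qquad
\omega(\tau)=\prod_{v\in\tau}(\text{number of children of }v)!\,,
\]
where $\tau'$ runs over the subtrees rooted at the children of the root, and $y$ is evaluated as $\yt$. The function $Tf_\tau$ corresponds to adding a new root marked $1$. The product $f_\tau f_{\tau'}$ corresponds to merging the two roots and multiplying their marks. A tree whose root may carry a product of two letters is called an \emph{extended tree}.

Let $\widehat\rho=\binom n2^{-1}\sum_{i<j}a_{ij}$. For an extended tree with $s$ vertices, we estimate $\E f_\tau$ by
\begin{align}\label{eq:count}
\Eh f_\tau=\frac1{(n)_s\,\widehat\rho^{\,s-1}}\sum_{\phi}\ \prod_{\{v,v'\}\text{ edge of }\tau}a_{\phi(v)\phi(v')}\prod_{v\in\tau}\operatorname{mark}_v(\bm x_{\phi(v)},y_{\phi(v)}),
\end{align}
where $\phi$ runs over injections from the vertices of $\tau$ into $[n]$. We extend $\Eh$ linearly to formal combinations of extended trees.

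Let $\mathcal T_n$ be the set of trees with at most $s_n=\lceil\log n/\sqrt{\log\log n}\rceil$ vertices. Those whose root is not marked $y$ form the set $\mathcal I_n$ of instruments. For an array $\bm c=(c_{\pi\tau})_{\pi,\tau\in\mathcal T_n}$, put $h_\pi=\sum_\tau c_{\pi\tau}f_\tau$ and define the residual
\[
U_\pi=\{(\yt-\bm x^\top\bm\beta)\,T1-\gamma\,T\yt\}\,Tf_\pi-T1\cdot Th_\pi .
\]
We minimize
\begin{align}\label{eq:criterion}
M_n(\bm\beta,\gamma,\bm c)=\max_{\pi\in\mathcal T_n}\frac1{\omega(\pi)}
\left\{\max_{\lambda\in\mathcal I_n}\frac{|\Eh(f_\lambda U_\pi)|}{\omega(\lambda)}
+\frac1{\sqrt n}\sum_{\tau\in\mathcal T_n}\omega(\tau)|c_{\pi\tau}|\right\}
+\frac{\|\bm\beta\|_1+|\gamma|}{\sqrt n}.
\end{align}
Let $\pi_0$ be a single vertex and $\pi_1$ a single edge, with all marks equal to $1$, so that $f_{\pi_0}=1$ and $f_{\pi_1}=T1$. Hats denote evaluation at the minimizer. The error variance $\sigma^{*2}$ and, in the linear case, $\psi^*=\|\bm\eta^*\|_2^2$ are estimated by
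\begin{align}\label{eq:others}
\widehat\sigma^2=\frac{\Eh(\yt\,\widehat U_{\pi_0})}{\Eh(T1\cdot T1)},\qquad
\widehat\psi=\frac{\Eh(\widehat h_{\pi_1}\cdot T\widehat h_{\pi_1})-\Eh(T\widehat h_{\pi_0}\cdot TT\widehat h_{\pi_0})}{\Eh(T1\cdot TT1)} .
\end{align}
Because the latent positions can be rotated, $\bm\eta^*$ is identifiable only through its length. Algorithm~\ref{alg} collects the steps. An estimate is set to zero if a denominator in its definition vanishes.

\begin{algorithm}[!ht]
\caption{Estimation from marked tree counts}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\bm A$ and $(\bm x_i,y_i)$, $i\in[n]$.
\STATE Compute \eqref{eq:count} for all extended trees with at most $2s_n+2$ vertices.
\STATE Obtain $(\widehat{\bm\beta},\widehat\gamma,\widehat{\bm c})$ by minimizing \eqref{eq:criterion}, breaking ties by any measurable rule.
\STATE Compute $\widehat\sigma^2$ and $\widehat\psi$ from \eqref{eq:others}.
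\STATE Return $\widehat{\bm\beta}$, $\widehat\gamma$, $\widehat\sigma^2$ and $\widehat\psi$.
\end{algorithmic}
\end{algorithm}

Since $s_n=o(\log n)$, step 3 is a linear program with $n^{o(1)}$ variables and constraints. When $d_n$ is bounded, the expected total number of nonzero terms in step 2 is $n^{1+o(1)}$. The algorithm uses neither $r$ nor any constant from the assumptions below.

\section{Theory}

We first bound the error of Algorithm~\ref{alg}, and then show that neither the identification condition nor the form of the rate can be improved. The dimensions $p$ and $r\ge1$ are fixed.

\subsection{Response estimation}

\begin{assumption}\label{as:network}
For positive constants $c_d$ and $C_d$, $c_d\le d_n\le C_d\sqrt n$. The law $\nu$ of $(\bm x,\alpha,\bm z)$ is fixed and has compact support. There are an open ball $B_0\subset\mathbb R^r$ and $c_0>0$ such that $\Pr(\bm z\in E)\ge c_0|E|$ for every Borel set $E\subset B_0$.
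\end{assumption}

\begin{assumption}\label{as:response}
The parameters $(\bm\beta^*,\gamma^*,g^*)$ are fixed, $|\gamma^*|<1$, and $g^*$ is a real entire function of exponential type. Almost surely on $\{\bm z\in B_0\}$, $\operatorname{Var}(\bm x\mid\bm z)\succeq c_0\bm I_p$. The error $\epsilon$ is independent of $(\bm x,\alpha,\bm z)$ and has a fixed law with mean zero, variance $\sigma^{*2}>0$ and finite fourth moment.
\end{assumption}

The constant $c_d$ may be arbitrarily small. The latent distribution need not be smooth and may have atoms, and the node effect $\alpha$ may depend on $(\bm x,\bm z)$ in any way. The conditional variance condition is the usual one for partially linear regression. Every polynomial is an admissible $g^*$. Our identification condition is
\begin{align}\label{eq:ident}
m\text{ is not a constant function.}
\end{align}
By Lemma~\ref{lem:pole}, it holds if and only if $\E[e^\alpha\{\bm x^\top\bm\beta^*+g^*(\bm z)\}\mid\bm z]/\E(e^\alpha\mid\bm z)$ is not almost surely constant. For example, if $\bm x$ is independent of $(\alpha,\bm z)$ and $g^*$ is affine, it says that $\bm\eta^*\ne\bm0$.

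\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:network} and~\ref{as:response} and condition \eqref{eq:ident} hold. Then, for every $\delta>0$,
\[
\|\widehat{\bm\beta}-\bm\beta^*\|_2+|\widehat\gamma-\gamma^*|+|\widehat\sigma^2-\sigma^{*2}|=O_p(n^{-1/2+\delta}).
\]
If $g^*(\bm z)=\beta_0^*+\bm z^\top\bm\eta^*$, then also $\widehat\psi-\|\bm\eta^*\|_2^2=O_p(n^{-1/2+\delta})$ for every $\delta>0$.
\end{theorem}

The estimator does not depend on $\delta$. When $d_n=n^a$ with $0<a<1/2$, Theorem~\ref{thm:main} replaces the rate $n^{-a}$ of \citet{zhang} by $n^{-1/2+o(1)}$, and the same rate persists at $a=0$.

Two facts explain the result. The first separates peer influence from cohesion. A nonconstant peer average always has a pole in complex space, whereas the cohesion function has none. The second controls the statistical cost of using this difference. A function of exponential type is within roughly $1/k!$ of a polynomial of degree $k$. Measuring such a polynomial with stars would require nodes with about $k$ neighbors, whose frequency is also roughly $1/k!$, and a fixed power of $n$ would be lost. We show that $\delta k$ neighbors suffice, for any $\delta>0$, when each neighbor is described by a suitable fixed collection of deeper trees.

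The trees need not distinguish all latent positions for Theorem~\ref{thm:main} to hold. When they do, the rate is also locally uniform. Let $\cZ$ be the support of $\bm z$, and let $m_\tau=\cL f_\tau/D$ be the peer average of $f_\tau$.

\begin{theorem}\label{thm:uniform}
In the setting of Theorem~\ref{thm:main}, suppose that the functions $m_\tau$ separate the points of $\cZ$. Let the sample of size $n$ be generated with $(\nu_n,\bm\beta_n,\gamma_n,g_n)$ in place of $(\nu,\bm\beta^*,\gamma^*,g^*)$, where $g_n$ is real and, for some $K>0$,
\[
\|d\nu_n/d\nu-1\|_\infty+\|\bm\beta_n-\bm\beta^*\|_2+|\gamma_n-\gamma^*|+\|g_n-g^*\|_{[K]}\longrightarrow0 .
\]
Then $\|\widehat{\bm\beta}-\bm\beta_n\|_2+|\widehat\gamma-\gamma_n|=O_p(n^{-1/2+\delta})$ for every $\delta>0$.
\end{theorem}

Separation holds, for instance, if $\E(\bm x\mid\alpha,\bm z)=\bm B\bm z$ for a matrix $\bm B$ of full column rank. The peer average of $\bm x$ is then $\bm B\nabla\log D$, which is injective because $\log D$ is strictly convex.

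\subsection{Lower bounds}

An \emph{oracle estimator} may use the data, all of the $(\alpha_i,\bm z_i)$ and $p_{ij}$, and the values of $\nu$, $\bm\beta^*$ and $\sigma^{*2}$.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:network} and~\ref{as:response} hold with Gaussian errors.
\begin{itemize}
\item[(i)] Suppose $m\equiv m_0$. For any $\gamma'\in(-1,1)$ with $\gamma'\ne\gamma^*$, no oracle estimator of the peer effect is consistent under both $(\gamma^*,g^*)$ and $(\gamma',g^*+(\gamma^*-\gamma')m_0)$.
\item[(ii)] For any $m$ and any $K>0$, there are $c>0$, $\gamma_n\to\gamma^*$ and real $g_n$ with $\|g_n-g^*\|_{[K]}\to0$ such that every oracle estimator $\widetilde\gamma$ satisfies
\[
\liminf_{n\to\infty}\ \max_{(\gamma,g)\in\{(\gamma^*,g^*),(\gamma_n,g_n)\}}
{\Pr}_{\gamma,g}\left\{|\widetilde\gamma-\gamma|\ge n^{-1/2}e^{c\log n/\log\log n}\right\}>0 .
\]
\end{itemize}
\end{theorem}

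Part (i) is a form of the reflection problem of \citet{manski}; see \citet{hayes24} for related lower bounds with observed weights. Together with Theorem~\ref{thm:main}, it gives the dichotomy stated in the introduction. The alternatives in part (ii) are of the kind allowed in Theorem~\ref{thm:uniform}. Hence, at every model covered by that theorem and having Gaussian errors, the optimal locally uniform rate is $n^{-1/2+o(1)}$, and the $o(1)$ cannot be dropped. Observing a graph of bounded average degree in place of all the latent variables does not change the exponent.

\section{Summary}

Adjusting for latent homophily does not require estimating the latent positions. In regression with probabilistic networks, marked tree counts recover the peer effect, the covariate effects, the error variance and the strength of linear cohesion at a nearly parametric rate, at any fixed positive average degree. The results are asymptotic. The subpolynomial factor in the upper bound is not explicit, and finite-sample behavior has not been studied. We do not derive a limiting distribution. We also leave open whether the exact root-$n$ rate is attainable at bounded degree when the cohesion function is known to be affine.

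\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section I fixes notation. Section II derives the theorems from the lemmas, which are stated and proved in Section III.

\section*{Section I. Notation}

Assumptions~\ref{as:network} and~\ref{as:response} are in force throughout. Positive constants $c$ and $C$ may change between occurrences. They may depend on the model and on quantities declared fixed, but not on $n$, on the integers $k$ and $N$, or on a tree that varies. We write $X_n\lesssim n^a$ if $X_n=O_p(n^{a'})$ for every $a'>a$. When an expression contains estimated coefficients, $\E$ integrates over the generic node $\xi$ with these coefficients held fixed.

Fix $R\ge1$ with $\cZ\subset[-R,R]^r$, and note that $B_0\subset\cZ$. The symbol $\Omega$ denotes a fixed closed polydisc in $\mathbb C^r$ with center $\bm0$ and radius at least $R+1$, and $\|F\|_\Omega=\sup_\Omega|F|$. Let $L^2$ be the space of real square-integrable functions of $\xi$. The operator $T$ is self-adjoint on $L^2$ and bounded from $L^2$ to $L^\infty$. Both $T1$ and $D(\bm z)$ lie between two positive constants. Differentiation under the expectation, the Leibniz rule and induction on $|\tau|$ give
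\begin{align}\label{eq:norms}
\|\cL f\|_{[R]}\le C\|f\|_{L^2},\qquad
\|FG\|_{[K+K']}\le\|F\|_{[K]}\|G\|_{[K']},\qquad
\|f_\tau\|_{L^2}\le C^{|\tau|}.
\end{align}
Adding a new root leaves $\omega$ unchanged. Merging the roots of $\tau$ and $\tau'$ gives a weight of at most $2^{|\tau|+|\tau'|}\omega(\tau)\omega(\tau')$. There are at most $C^s$ extended trees with at most $s$ vertices.

Let $\cG$ be the $\sigma$-field generated by the null sets and the variables $Tf_\tau$, where $\tau$ runs over all trees. Put $\Pi=\E(\cdot\mid\cG)$. Let $\cV$ be the real linear span of the functions $m_\tau$, and let $\cVb$ be its closure in $C(\cZ)$. The elements of $\cV$ are real analytic on $\mathbb R^r$ and include $1$ and $m$. We have $m_\tau(\bm z)=Tf_\tau/T1$.

\section*{Section II. Proofs of the main theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix $\delta\in(0,1/10)$ and $K$ with $\|g^*\|_{[K]}<\infty$. Take $\Omega$ from Lemma~\ref{lem:pole}, and put $k=\lceil\log n/\log\log n\rceil$. Then $k^k=n^{1+o(1)}$. For every fixed $C$, we have $C^k+C^{s_n}=n^{o(1)}$, and $Ck\le s_n$ for large $n$.

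By \eqref{eq:m}, for any $(\bm\beta,\gamma,\bm c)$,
\begin{align}\label{eq:U}
U_\pi=\epsilon\,T1\cdot Tf_\pi+e^{2\alpha}\sum_{l=0}^px^{(l)}F_{\pi,l}(\bm z),
\end{align}
where
\[
F_{\pi,0}=(\gamma^*-\gamma)\,\cL\yt\cdot\cL f_\pi+D\,(g^*\cL f_\pi-\cL h_\pi),\qquad
F_{\pi,l}=(\beta_l^*-\beta_l)\,D\,\cL f_\pi,\quad l\in[p].
\]
By Lemma~\ref{lem:visible}, each $F_{\pi,l}/D^2$ belongs to $\cVb$. The first term of \eqref{eq:U} is orthogonal to $f_\lambda$ for every $\lambda\in\mathcal I_n$. Define
\[
J(\bm\beta,\gamma,\bm c)=\|\bm\beta\|_1+|\gamma|+\max_{\pi\in\mathcal T_n}\frac1{\omega(\pi)}\sum_\tau\omega(\tau)|c_{\pi\tau}| .
\]
Lemma~\ref{lem:counts} gives a random variable $e_n\lesssim n^{-1/2}$ such that
\begin{align}\label{eq:deviation}
|(\Eh-\E)(f_\lambda U_\pi)|\le e_n\,\omega(\lambda)\omega(\pi)\{1+J(\bm\beta,\gamma,\bm c)\}
\end{align}
simultaneously for all $\lambda,\pi\in\mathcal T_n$ and all $(\bm\beta,\gamma,\bm c)$.

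We first bound the minimum of $M_n$. For $\pi\in\mathcal T_n$, the function $G=g^*\cL f_\pi$ satisfies $G/D\in\cVb$ and $\|G\|_{[K+R]}\le C^{s_n}$. Lemma~\ref{lem:dual} gives a deterministic array $\bm c^*$, indexed by $\mathcal T_n\times\mathcal T_n$, such that uniformly in $\pi$,
\[
\sum_\tau\omega(\tau)|c^*_{\pi\tau}|\lesssim n^\delta,\qquad
\|Th_\pi^*-g^*(\bm z)Tf_\pi\|_{L^2}\lesssim n^{-1}.
\]
At $(\bm\beta^*,\gamma^*,\bm c^*)$, we therefore have $\max_{\lambda\in\mathcal I_n,\pi\in\mathcal T_n}|\E(f_\lambda U_\pi)|\lesssim n^{-1}$. By \eqref{eq:deviation},
\[
M_n(\widehat{\bm\beta},\widehat\gamma,\widehat{\bm c})\le M_n(\bm\beta^*,\gamma^*,\bm c^*)\lesssim n^{-1/2+\delta}.
\]
Since $J\le\sqrt nM_n$, another application of \eqref{eq:deviation} gives
\begin{align}\label{eq:fitted}
J(\widehat{\bm\beta},\widehat\gamma,\widehat{\bm c})\lesssim n^\delta,\qquad
\max_{\lambda\in\mathcal I_n,\,\pi\in\mathcal T_n}\frac{|\E(f_\lambda\widehat U_\pi)|}{\omega(\lambda)\omega(\pi)}\lesssim n^{-1/2+\delta}.
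\end{align}

Now fix a tree $\pi$. By \eqref{eq:norms} and \eqref{eq:fitted}, both $\|\widehat h_\pi\|_{L^2}$ and $\|\widehat F_{\pi,l}\|_{[K+2R]}$ are $\lesssim n^\delta$. The trees in the set $\mathcal S_k$ of Lemma~\ref{lem:key} belong to $\mathcal I_n$ for large $n$, and their largest weight is $\lesssim n^\delta$. That lemma yields
\begin{align}\label{eq:Fsmall}
\max_{0\le l\le p}\|\widehat F_{\pi,l}\|_\Omega\lesssim n^{-1/2+2\delta}.
\end{align}
Since $\widehat F_{\pi_0,l}(\bm0)=(\beta_l^*-\widehat\beta_l)D(\bm0)^2$ for $l\in[p]$, we obtain $\|\widehat{\bm\beta}-\bm\beta^*\|_2\lesssim n^{-1/2+2\delta}$. Applying \eqref{eq:Fsmall} to the tree supplied by Lemma~\ref{lem:pole}(c) gives $|\widehat\gamma-\gamma^*|\lesssim n^{-1/2+2\delta}$.

By \eqref{eq:U} and \eqref{eq:Fsmall},
\[
|\E(\yt\widehat U_{\pi_0})-\sigma^{*2}\E(T1\cdot T1)|\lesssim n^{-1/2+2\delta}.
\]
Lemma~\ref{lem:counts} and \eqref{eq:deviation} then give the same bound for $|\widehat\sigma^2-\sigma^{*2}|$.

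Finally, let $g^*$ be affine and put $\partial=\beta_0^*+\bm\eta^{*\top}\nabla$. Every $h\in L^2$ and every entire $F$ satisfy
\[
\cL(g^*h)=\partial\cL h,\qquad \partial(g^*F)=\psi^*F+g^*\partial F .
\]
For $i=0,1$, write $h_i=\widehat h_{\pi_i}$ and $G_i=\cL h_i-g^*\cL f_{\pi_i}$. By \eqref{eq:Fsmall} and the bound on $\widehat\gamma$, $\|DG_i\|_\Omega\lesssim n^{-1/2+2\delta}$. Since $|D|\ge c$ on a complex neighborhood of $\cZ$, Cauchy's estimate gives the same bound for $G_i$ and $\partial G_i$, uniformly on $\cZ$. Put $f=T1$. Up to errors $\lesssim n^{-1/2+3\delta}$,
\begin{align*}
\E(h_1\cdot Th_1)&\approx\E(h_1g^*\cdot Tf)=\E\{f\,e^\alpha(\partial\cL h_1)(\bm z)\}
\approx\E\{f\,e^\alpha\,\partial(g^*\cL f)(\bm z)\}\\
&=\psi^*\E(f\cdot Tf)+\E\{g^*f\cdot T(g^*f)\}
\approx\psi^*\E(f\cdot Tf)+\E(Th_0\cdot TTh_0).
\end{align*}
The last step uses $Th_0=g^*f+e^\alpha G_0(\bm z)$. By Lemma~\ref{lem:counts} and \eqref{eq:fitted}, replacing $\E$ by $\Eh$ in the three moments defining $\widehat\psi$ causes errors $\lesssim n^{-1/2+2\delta}$. Since $\E(f\cdot Tf)>0$, we get $|\widehat\psi-\psi^*|\lesssim n^{-1/2+3\delta}$. As $\delta$ was arbitrary, the theorem follows.\hfill$\blacksquare$

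\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:uniform}.}
We check that the lemmas used in the preceding proof hold in the $n$-th model, for large $n$, with constants and trees that do not depend on $n$. A subscript $n$ marks the objects of that model. For large $n$ it has the same support as the limit model and satisfies the assumptions with common constants. This settles Lemmas~\ref{lem:meanfield}--\ref{lem:visible}. By the contraction property, $m_n\to m$ uniformly on $\cZ$. Induction on $|\tau|$ then shows that $\cL_nf_{\tau,n}\to\cL f_\tau$ locally uniformly on $\mathbb C^r$ for each tree $\tau$.

In the limit model, Lemma~\ref{lem:visible} and the Stone--Weierstrass theorem give $\cVb=C(\cZ)$. Consequently the map $t$ in the proof of Lemma~\ref{lem:local} has $r$ components and is itself a chart. In the proof of Lemma~\ref{lem:key}, we have $\bar\phi=\phi$ and $\widetilde B=B(\bm z_0,2\theta)$. The hypothesis that $F/D^2$ belongs to $\cVb$ is therefore not needed in either proof.

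Keep the chart $t$ and the choices of $b$, $\theta$ and $\phi$ from the limit model. Define $w_{j,n}$ and $\chi_n$ from the $m_{\tau,n}$ with the same coefficients as $w_j$ and $\chi$. Apart from boundedness, the two proofs use only the following properties of these functions:
\[
\|w_j-(t/b)^j\|_b<\tfrac12,\qquad
\sup_{B(\bm z_0,2\theta)}|w_j|<C\theta^q\ \ (|j|=q),\qquad
\sup_{\cZ}|\chi-\phi|<\theta^q .
\]
These finitely many strict inequalities persist for large $n$. Thus Lemma~\ref{lem:key} holds uniformly, and so does Lemma~\ref{lem:dual}, which is deduced from it.

It remains to consider Lemma~\ref{lem:pole}(c). In the limit model $\bm z$ is $\cG$-measurable. If all $\cL f_\tau$ vanished at some $\bm u\in\mathbb C^r$, then $\cL h(\bm u)=0$ for all $h\in L^2(\cG)$, by Lemma~\ref{lem:visible}(a). Taking the real and imaginary parts of $e^{-\bm u^\top\bm z}$ would give $\E e^\alpha=0$. Hence $o=0$ in \eqref{eq:Lambda}. Define $\Lambda_n$ by the same integral, with $D_n$ in place of $D$. It annihilates $D_nG$ for every entire $G$, its norm is bounded for large $n$, and
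\[
\Lambda_n(\cL_n\yt_n\cdot\cL_nf_{\pi,n})\longrightarrow\Lambda(\cL\yt\cdot\cL f_\pi)\ne0 .
\]
So Lemma~\ref{lem:pole}(c) also holds uniformly, and the proof of Theorem~\ref{thm:main} applies.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
For a real polynomial $P$ and a number $\Delta$, let $\gamma'=\gamma^*-\Delta$ and $g'=g^*+\Delta P$, with $|\gamma'|$ bounded away from one. The two models differ only in the conditional law of $\bm y$. Write $\bm S_\gamma=\bm I_n-\gamma\bm W$. The Gaussian likelihood gives the Kullback--Leibler divergence
\[
\mathrm{KL}=\E\left\{\log\frac{\det\bm S_{\gamma^*}}{\det\bm S_{\gamma'}}+\Delta\tr(\bm W\bm S_{\gamma^*}^{-1})\right\}
+\frac{\Delta^2}{2\sigma^{*2}}\,\E\sum_i\{(\bm W\bm y)_i-P(\bm z_i)\}^2,
\]
with expectations under $(\gamma^*,g^*)$. The matrix $\bm W$ is row stochastic with entries at most $C/n$, and so are its positive powers, with the same $C$. Hence $0\le\tr(\bm W^j)\le C$ for $j\ge1$, and expansion in powers of $\bm W$ bounds the first expectation by a constant. By Lemma~\ref{lem:meanfield},
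\begin{align}\label{eq:KL}
\mathrm{KL}\le C+Cn\Delta^2\sup_{\cZ}|m-P|^2 .
\end{align}
The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ \citep[Chapter 2]{tsybakov}. So if \eqref{eq:KL} is bounded, every estimator errs by at least $|\Delta|/2$ with probability bounded away from zero under one of the two models. Taking $P=m_0$ proves (i).

For (ii), $m$ is holomorphic in a complex neighborhood of $[-R,R]^r$. Truncating its Chebyshev expansion gives polynomials $P_k$ of degree at most $k$ with $|m-P_k|\le Ce^{-c_1k}$ on this cube, for some $c_1>0$. As $P_k$ is bounded on the cube, its coefficients are at most $C^k$, and so $\|P_k\|_{[K]}\le C^kk!$. Take $k=\lfloor\log n/(4\log\log n)\rfloor$, $P=P_k$ and $\Delta=n^{-1/2}e^{c_1k}$. Then \eqref{eq:KL} is bounded and $\|\Delta P_k\|_{[K]}\le n^{-1/4+o(1)}$. This proves (ii) with $c=c_1/5$.\hfill$\blacksquare$

\section*{Section III. Auxiliary lemmas and proofs}

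\begin{lemma}\label{lem:meanfield}
We have $\E\max_i|(\bm W\bm y)_i-m(\bm z_i)|^2\le C/n$. In particular, with $\yt_i=\yt(\xi_i)$, $\max_i|y_i-\yt_i|=O_p(n^{-1/2})$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:meanfield}.}
For $f\in\{1,\yt\}$, let $Y_i(f)=(n\rho_ne^{\alpha_i})^{-1}\sum_{l\ne i}p_{il}f(\xi_l)$. Let $\widehat{\cL}$ be defined as $\cL$ is, with the empirical mean of $\xi_1,\ldots,\xi_n$ in place of $\E$. Since $p_{il}=\rho_n\kappa^{-1}e^{\alpha_i+\alpha_l+\bm z_i^\top\bm z_l}\{1+O(\rho_n)\}$,
\[
\max_i|Y_i(f)-\widehat{\cL}f(\bm z_i)|\le C(\rho_n+n^{-1/2})\Big\{\frac1n\sum_lf(\xi_l)^2\Big\}^{1/2}.
\]
Expanding the exponential and applying Minkowski's inequality gives
\[
\Big(\E\sup_{\cZ}|\widehat{\cL}f-\cL f|^2\Big)^{1/2}\le\frac C{\sqrt n}\sum_j\frac{R^{2|j|}}{j!}\le\frac C{\sqrt n}.
\]
Put $\bm m=(m(\bm z_i))_{i\in[n]}$. We have $(\bm W\widetilde{\bm y})_i=Y_i(\yt)/Y_i(1)$, $Y_i(1)\ge c$ and $\rho_n\le C_dn^{-1/2}$. Hence $\E\|\bm W\widetilde{\bm y}-\bm m\|_\infty^2\le C/n$. Finally, $\bm y-\widetilde{\bm y}=\gamma^*(\bm W\bm y-\bm m)$ and $\bm W$ is row stochastic, so
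\[
\|\bm W\bm y-\bm m\|_\infty\le(1-|\gamma^*|)^{-1}\|\bm W\widetilde{\bm y}-\bm m\|_\infty .
\]
Both assertions follow.\hfill$\blacksquare$

\begin{lemma}\label{lem:counts}
Over all extended trees with at most $2s_n+2$ vertices,
\[
\max_\tau|\Eh f_\tau-\E f_\tau|/\omega(\tau)=O_p(C^{s_n}n^{-1/2}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:counts}.}
Let $s=|\tau|$, and let $X_\tau$ be \eqref{eq:count} with $(\yt_i,\rho_n)$ in place of $(y_i,\widehat\rho)$. The expansion of $p_{il}$ in the preceding proof gives $|\E X_\tau-\E f_\tau|\le C^s\rho_n$.

Two injections $\phi$ and $\phi'$ with disjoint images give independent summands. Otherwise their overlap is described by the partial bijection $\iota=\phi^{-1}\circ\phi'$, defined on a nonempty set $I$ of vertices. The shared edges form a forest on $I$. If it has $\ell$ components, it has $|I|-\ell$ edges. There are at most $n^{2s-|I|}$ pairs with a given $\iota$, and each node carries at most four letters in the product of the two summands. These pairs therefore contribute at most
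\[
C^s\,\frac{n^{2s-|I|}\rho_n^{2(s-1)-(|I|-\ell)}}{n^{2s}\rho_n^{2(s-1)}}
=C^sn^{-\ell}d_n^{-(|I|-\ell)}\le (C')^sn^{-\ell}
\]
to $\operatorname{Var}(X_\tau)$.

To specify $\iota$, first choose $I$ and the sets of shared edges in the two copies, in at most $8^s$ ways. Next choose the image of one vertex in each component, in at most $s^\ell$ ways. Then, moving outward, choose at each vertex $v\in I$ a bijection between its shared edges and those of its image, in at most $\deg(v)!$ ways. Since $\prod_v\deg(v)!\le2^s\omega(\tau)$,
\[
\operatorname{Var}(X_\tau)\le C^s\omega(\tau)\sum_{\ell\ge1}(s/n)^\ell\le (C')^s\omega(\tau)/n .
\]
Summing over the trees gives $\E\sum_\tau|X_\tau-\E f_\tau|/\omega(\tau)\le C^{s_n}n^{-1/2}$.

Suppose $\max_i|y_i-\yt_i|\le1$. Replacing $\yt_i$ by $y_i$ then changes $X_\tau$ by at most $2s\max_i|y_i-\yt_i|\,X_\tau'$, where $X_\tau'$ is the same count with every mark replaced by $(1+\|\bm x_i\|_1+|\yt_i|)^2$. Since $\E\sum_\tau X'_\tau\le C^{s_n}$, Lemma~\ref{lem:meanfield} shows that this change has the stated order. Finally, $\widehat\rho/\rho_n=X_{\pi_1}=1+O_p(n^{-1/2})$. So $(\rho_n/\widehat\rho)^{s-1}=1+O_p(s_nn^{-1/2})$ uniformly in $s$, which completes the proof.\hfill$\blacksquare$

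\begin{lemma}\label{lem:poly}
Fix $K$ and $\Omega$, and let $k\ge1$.
\begin{itemize}
\item[(a)] If $P$ is the Taylor polynomial of degree $k$ of an entire function $F$ at $\bm0$, then $\|F-P\|_\Omega\le(C/k)^k\|F\|_{[K]}$.
\item[(b)] If $P$ is a real polynomial of degree at most $k$ and $E\subset[-R,R]^r$ is a Borel set, then $|P|\ge(c|E|)^k\|P\|_\Omega$ on a subset of $E$ of measure at least $|E|/2$.
\item[(c)] For every real entire $G$ with $\|G\|_{[K]}\le1$, there is $h\in L^2$ with $\|h\|_{L^2}\le C^k$ and $\|\cL h-G\|_\Omega\le(C/k)^k$. In particular, $\{\cL h:h\in L^2\}$ is dense in $C(\cZ)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:poly}.}
The remainder in (a) is at most $\|F\|_{[K]}\sum_{l>k}C^l/l!$, which gives the bound.

For (b), we use the Remez inequality of \citet{brudnyi}. For a convex body $\mathcal C\subset\mathbb R^r$ and a subset $E'\subset\mathcal C$ of positive measure, it states that
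\[
\sup_{\mathcal C}|P|\le(4r|\mathcal C|/|E'|)^k\sup_{E'}|P| .
\]
Take $\mathcal C=[-R,R]^r$. Bernstein's bound on the growth of a polynomial away from an interval, applied in each variable, gives $\|P\|_\Omega\le C^k\sup_{\mathcal C}|P|$. Let $E'$ be the part of $E$ where the claimed bound fails. If $|E'|>|E|/2$, these two inequalities give a contradiction for small $c$.

For (c), apply (b) with $E=B_0$, and note that $\|P\|_\Omega$ dominates the Euclidean norm of the coefficients of $P$. This shows that the matrix $(\E e^\alpha\bm z^{j+j'})_{|j|,|j'|\le k}$ has smallest eigenvalue at least $C^{-k}$. Hence some polynomial $h(\bm z)$ of degree at most $k$, with coefficients at most $C^k$, solves
\[
\kappa^{-1}\E(e^\alpha\bm z^jh)=\partial^jG(\bm0),\qquad |j|\le k .
\]
The Taylor polynomial of degree $k$ of $\cL h-G$ is then zero, and $\|\cL h-G\|_{[K+R]}\le C^k$. Part (a) gives the approximation. Density follows from the Weierstrass theorem.\hfill$\blacksquare$

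\begin{lemma}\label{lem:visible}
The following statements hold.
\begin{itemize}
\item[(a)] The functions $f_\tau$ with root mark $1$ span a dense subspace of $L^2(\cG)$, and $T\Pi=\Pi T$. If $h\in L^2(\cG)$, then $\cL h/D\in\cVb$.
\item[(b)] For each $\phi\in C(\cZ)$ there is $\bar\phi\in\cVb$ with $\Pi\{\phi(\bm z)\}=\bar\phi(\bm z)$. Hence $\phi\in\cVb$ if and only if $\phi(\bm z)$ is $\cG$-measurable, and $\cVb$ is an algebra.
\item[(c)] The function $g^*$ belongs to $\cVb$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:visible}.}
The span in (a) is the algebra generated by $1$ and the bounded variables $Tf_\tau$. It is dense by the monotone class theorem. Since $T$ maps it into itself, the self-adjoint operator $T$ preserves $L^2(\cG)$ and so commutes with $\Pi$. The last claim follows from the continuity of $\cL:L^2\to C(\cZ)$.

For (b), use Lemma~\ref{lem:poly}(c) to choose $h_k$ with $\cL h_k/D\to\phi$ uniformly on $\cZ$. As $T1$ is $\cG$-measurable,
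\[
\Pi\{(\cL h_k/D)(\bm z)\}=\Pi(Th_k/T1)=T\Pi h_k/T1=(\cL\Pi h_k/D)(\bm z).
\]
Conditional expectation contracts the essential supremum, which for a continuous function of $\bm z$ equals the supremum over $\cZ$. The functions $\cL\Pi h_k/D\in\cVb$ therefore converge uniformly, and their limit is $\bar\phi$. If $\phi(\bm z)$ is $\cG$-measurable, then $\phi=\bar\phi$. The converse is immediate.

For (c), $T\epsilon=0$ and \eqref{eq:m} give $Tg^*=T\yt-T(\bm x^\top\bm\beta^*)-\gamma^*Tm$. This is $\cG$-measurable by (a), because $m(\bm z)$ is. Hence $\phi=g^*-\bar g^*$ satisfies $T\phi=Tg^*-\Pi Tg^*=0$. It follows that $\E\{e^\alpha\phi(\bm z)\cL h(\bm z)\}=\E(h\,T\phi)=0$ for all $h\in L^2$. By density, $\E\{e^\alpha\phi(\bm z)^2\}=0$, so $g^*=\bar g^*$ on $\cZ$.\hfill$\blacksquare$

\medskip
The next lemma provides polynomials of degree $N$ in the peer averages that approximate locally to order $qN$, where $q$ is arbitrary.

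\begin{lemma}\label{lem:local}
Suppose \eqref{eq:ident} holds. Fix $\Omega$ and an integer $q\ge1$. There are $\bm z_0\in B_0$, finitely many $w_j\in\cV$ and a constant $C$ with the following property. Let $F$ be real and entire, with $\|F\|_\Omega\le1$ and $F/D^2\in\cVb$, and let $N\ge1$. Then some real polynomial $Q$ in the $w_j$, of degree at most $N$ and with absolute coefficient sum at most $C2^N$, satisfies
\[
\sup_{B(\bm z_0,2\theta)}|F/D^2-Q|\le C(C\theta^q)^N,\qquad 0<\theta\le1/C .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:local}.}
Let $r'$ be the maximum over $\bm z\in B_0$ of the dimension of $\{\nabla v(\bm z):v\in\cV\}$. Since $m$ is analytic and nonconstant, $r'\ge1$. At a maximizing point, choose $t_1,\ldots,t_{r'}\in\cV$ with independent gradients. Complete $t=(t_1,\ldots,t_{r'})$ to an analytic chart $(t,t')$ that maps an open set $O\subset B_0$ onto a box. By maximality, $\partial v/\partial t'=0$ on $O$ for every $v\in\cV$. Thus every element of $\cV$, and hence of $\cVb$, is a function of $t$ alone on $O$.

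Choose $t^0$ to maximize the dimension of the space of jets
\[
\mathcal J(t)=\{(\partial_t^jv(t))_{|j|\le q}:v\in\cV\}.
\]
We claim that $\mathcal J(t^0)$ contains every jet. Near $t^0$, the space $\mathcal J(t)$ has constant dimension and is spanned by the jets of finitely many fixed functions. If it were a proper subspace, it would have a smooth nonvanishing normal vector $(a_j(t))_{|j|\le q}$. Then $\sum_ja_j\partial_t^jv=0$ near $t^0$ for all $v\in\cV$. This equation passes to uniform limits in the sense of distributions. Since $\cVb$ is an algebra, it holds for $v=(t-t^0)^j$. Evaluating at $t^0$ gives $j!\,a_j(t^0)=0$ for all $|j|\le q$, a contradiction.

Subtract constants so that $t^0=0$, and choose $\bm z_0\in O$ with $t(\bm z_0)=0$. By the claim, there are $v_j\in\cV$, $|j|\le q$, with $v_j=t^j+O(\|t\|_2^{q+1})$. For a real power series $\Phi=\sum_ja_jt^j$ and $b>0$, let $\|\Phi\|_b=\sum_j|a_j|b^{|j|}$. This norm is submultiplicative. Fix $b$ so small that the functions $w_j=v_j/b^{|j|}$ satisfy
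\[
\|w_j-(t/b)^j\|_b<\tfrac12,\qquad |j|\le q .
\]
We also require that the inverse chart, with $t'$ held at $t'(\bm z_0)$, extend holomorphically to the polydisc of radius $2b$ and take values in $\Omega\cap\{|D|\ge D(\bm z_0)/2\}$. Cauchy's estimates then give $\|F/D^2\|_b\le C$.

By grouping monomials, any series of finite norm can be written as
\[
\Phi=\sum_{|j|<q}c_j(t/b)^j+\sum_{|j|=q}(t/b)^j\Phi_j,\qquad \sum|c_j|+\sum\|\Phi_j\|_b=\|\Phi\|_b .
\]
Replacing each $(t/b)^j$ by $w_j$ leaves an error of norm at most $\|\Phi\|_b/2$. Treating the error in the same way and summing the geometric series gives the exact identity
\[
\Phi=\sum_{|j|<q}c_j'w_j+\sum_{|j|=q}w_j\Phi_j',\qquad \sum|c_j'|+\sum\|\Phi_j'\|_b\le2\|\Phi\|_b .
\]
Apply this identity to $F/D^2$, then to each resulting $\Phi_j'$, and so on for $N$ rounds. We obtain
\[
F/D^2=Q+\sum_{|j_1|=\cdots=|j_N|=q}w_{j_1}\cdots w_{j_N}\Phi_{j_1\cdots j_N},\qquad\sum\|\Phi_{j_1\cdots j_N}\|_b\le C2^N,
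\]
with $Q$ as in the statement. For small $\theta$, the ball $B(\bm z_0,2\theta)$ lies in $O\cap\{\|t\|_\infty\le b\}$, and on it $|w_j|<C\theta^q$ for $|j|=q$. The bound follows.\hfill$\blacksquare$

\begin{lemma}\label{lem:key}
Suppose \eqref{eq:ident} holds. Fix $\delta\in(0,1)$, $K$ and $\Omega$. There is a constant $C$ and, for every large $k$, a finite set $\mathcal S_k$ of trees whose roots are not marked $y$, with $|\lambda|\le Ck$ and $\omega(\lambda)\le C^kk^{\delta k}$ for $\lambda\in\mathcal S_k$, such that
\begin{align}\label{eq:key}
\max_l\|F_l\|_\Omega\le C^k\max_{\lambda\in\mathcal S_k}\Big|\E\Big\{f_\lambda e^{2\alpha}\sum_{l=0}^px^{(l)}F_l(\bm z)\Big\}\Big|+(C/k)^k\max_l\|F_l\|_{[K]}
\end{align}
for all real entire $F_0,\ldots,F_p$ with $F_l/D^2\in\cVb$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:key}.}
Put $q=\lceil32(r+1)/\delta\rceil$ and $N=\lceil\delta k/4\rceil$. Then $qN\ge8(r+1)k$, and $3N\le\delta k$ for large $k$. Take $\bm z_0$ and the $w_j$ from Lemma~\ref{lem:local}. A small number $\theta$, independent of $k$ and the $F_l$, will be fixed below. Until then, constants do not depend on $\theta$.

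We first construct a cutoff. Let $\phi$ be continuous with $0\le\phi\le1$, equal to one on $B(\bm z_0,\theta)$ and to zero outside $B(\bm z_0,2\theta)\subset B_0$. Let $\bar\phi$ be given by Lemma~\ref{lem:visible}(b), and choose $\chi\in\cV$ with $\sup_{\cZ}|\chi-\bar\phi|<\theta^q$. Then $|\chi|\le2$ on $\cZ$. Define
\[
\widetilde B=\{\bm u\in\cZ:\text{for some }\bm u'\in B(\bm z_0,2\theta),\ m_\tau(\bm u)=m_\tau(\bm u')\text{ for all }\tau\}.
\]
This set is the inverse image of a compact set under the continuous map $(m_\tau)_\tau:\cZ\to\mathbb R^{\mathbb N}$, so $\{\bm z\in\widetilde B\}\in\cG$. Since $\phi$ vanishes outside $\widetilde B$, it follows that $\bar\phi(\bm z)=0$ almost surely on $\{\bm z\notin\widetilde B\}$. Therefore
\begin{align}\label{eq:far}
|\chi(\bm z)|\le\theta^q\quad\text{almost surely on }\{\bm z\notin\widetilde B\}.
\end{align}
Let $E=B(\bm z_0,\theta)\cap\{\bar\phi\ge\theta^{r+1}\}$. By Assumption~\ref{as:network},
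\[
c_0|B(\bm z_0,\theta)\setminus E|\le\E[\phi\,\mathbf 1\{\bar\phi<\theta^{r+1}\}]=\E[\bar\phi\,\mathbf 1\{\bar\phi<\theta^{r+1}\}]\le\theta^{r+1}.
\]
For small $\theta$, we thus have $|E|\ge c\theta^r$ and $\chi\ge\theta^{r+1}/2$ on $E$.

By homogeneity, assume $\max_l\|F_l\|_\Omega=\|F_{l_0}\|_\Omega=1$. Let $P$ be the Taylor polynomial of degree $k$ of $F_{l_0}$. If $\|F_{l_0}-P\|_\Omega>\theta^{(r+1)k}$, Lemma~\ref{lem:poly}(a) gives $1\le(C\theta^{-r-1}/k)^k\|F_{l_0}\|_{[K]}$, which implies \eqref{eq:key} once $\theta$ is fixed. Assume the opposite inequality. Then $\|P\|_\Omega\ge1/2$, and by Lemma~\ref{lem:poly}(b), $|P|\ge(c\theta^r)^k/2$ on at least half of $E$. For small $\theta$,
\begin{align}\label{eq:large}
|F_{l_0}|\ge\theta^{(r+1)k}\quad\text{on a subset of $E$ of measure at least }c\theta^r .
\end{align}

Let $Q_l$ be the polynomial given by Lemma~\ref{lem:local} for $F_l$, and put
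\[
\Psi=\sum_{l=0}^px^{(l)}\frac{F_l(\bm z)}{D(\bm z)^2},\qquad
\Psi'=\sum_{l=0}^px^{(l)}Q_l(\bm z),\qquad
H=(T1)^{3N}\chi(\bm z)^{2N}\Psi' .
\]
Since $T1=e^\alpha D(\bm z)$,
\begin{align}\label{eq:split}
\E\Big\{He^{2\alpha}\sum_lx^{(l)}F_l\Big\}
=\E\{(T1)^{3N+2}\chi^{2N}\Psi^2\}+\E\{(T1)^{3N+2}\chi^{2N}\Psi(\Psi'-\Psi)\}.
\end{align}
The first integrand on the right is nonnegative. The conditional variance condition and the boundedness of $\bm x$ give $\E(\Psi^2\mid\bm z)\ge c\sum_lF_l(\bm z)^2$ on $B_0$. By \eqref{eq:large}, the first term is at least
\[
C^{-k}\theta^{2(r+1)N+2(r+1)k+r}\ge C^{-k}\theta^{5(r+1)k}.
\]
For the second term, $|\Psi|\le C$ and $|\Psi'|\le C^k$ almost surely. Each $F_l/D^2-Q_l$ belongs to $\cVb$, so every value it takes on $\widetilde B$ is also taken on $B(\bm z_0,2\theta)$. Hence $|\Psi'-\Psi|\le C^k\theta^{qN}$ on $\{\bm z\in\widetilde B\}$. On the complement we use \eqref{eq:far}. The second term is therefore at most
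\[
C^k\theta^{qN}\le C^k\theta^{8(r+1)k}
\]
in absolute value. Now fix $\theta$ so small that this is at most half of the lower bound on the first term, for every $k$. From here on constants may depend on $\theta$, and \eqref{eq:split} is at least $C^{-k}$.

Each of $T1$, $T1\cdot\chi(\bm z)$ and $T1\cdot w_j(\bm z)$ is a linear combination of functions $Tf_\tau$, with $\tau$ in a finite list that does not depend on $k$ or the $F_l$. Let $\mathcal S_k$ consist of the trees whose root is marked by some $x^{(l)}$ and has exactly $3N$ children, each carrying a subtree from this list. Then $|\lambda|\le Ck$ and
\[
\omega(\lambda)\le(3N)!\,C^N\le C^kk^{\delta k}.
\]
Since each $Q_l$ has degree at most $N$, expanding $H$ expresses it as a combination of the $f_\lambda$, $\lambda\in\mathcal S_k$, with absolute coefficient sum at most $C^k$. The maximum over $\mathcal S_k$ in \eqref{eq:key} is thus at least $C^{-2k}$, which proves the lemma.\hfill$\blacksquare$

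\begin{lemma}\label{lem:dual}
Suppose \eqref{eq:ident} holds, and fix $\delta\in(0,1)$ and $K$. For every large $k$ and every real entire $G$ with $G/D\in\cVb$ and $\|G\|_{[K]}<\infty$, there is $h=\sum_{|\tau|\le Ck}c_\tau f_\tau$ such that
\[
\sum_\tau\omega(\tau)|c_\tau|\le C^kk^{\delta k}\|G\|_{[K]},\qquad
\|Th-e^\alpha G(\bm z)\|_{L^2}\le(C/k)^k\|G\|_{[K]} .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:dual}.}
Assume $\|G\|_{[K]}=1$, and put $Y=e^\alpha G(\bm z)=T1\cdot(G/D)(\bm z)$, which belongs to $L^2(\cG)$. Let $u\in L^2(\cG)$ have norm one. By Lemma~\ref{lem:poly}(c) and the self-adjointness of $T$,
\[
\E(uY)\le C^k\|Tu\|_{L^2}+(C/k)^k .
\]
Apply Lemma~\ref{lem:key} with $F_0=D\,\cL u$ and $F_1=\cdots=F_p=0$. This is allowed by Lemma~\ref{lem:visible}(a), and $\|F_0\|_{[2R]}\le C$. Let $\lambda^+$ be $\lambda$ with an extra leaf marked $1$ attached to the root. Then $\E(f_\lambda e^{2\alpha}F_0)=\E(f_{\lambda^+}Tu)=\E(u\,Tf_{\lambda^+})$. Since $\|Tu\|_{L^2}\le C\|F_0\|_\Omega$, there is a constant $C_1$ with
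\begin{align}\label{eq:dual}
\E(uY)\le C_1^k\max_{\lambda\in\mathcal S_k}|\E(u\,Tf_{\lambda^+})|+(C_1/k)^k .
\end{align}
Let $Y'$ be the projection of $Y$ onto the compact convex set
\[
\Big\{\sum_{\lambda\in\mathcal S_k}c_\lambda Tf_{\lambda^+}:\sum_\lambda|c_\lambda|\le C_1^k\Big\}\subset L^2(\cG).
\]
If $Y'\ne Y$, take $u=(Y-Y')/\|Y-Y'\|_{L^2}$. By the projection property, the first term on the right of \eqref{eq:dual} equals $\E(uY')$. Hence $\|Y-Y'\|_{L^2}\le(C_1/k)^k$. The bound $\omega(\lambda^+)\le|\lambda|\,\omega(\lambda)$ completes the proof.\hfill$\blacksquare$

\begin{lemma}\label{lem:pole}
The following statements hold.
\begin{itemize}
\item[(a)] The function $m$ is constant if and only if $\E[e^\alpha\{\bm x^\top\bm\beta^*+g^*(\bm z)\}\mid\bm z]/\E(e^\alpha\mid\bm z)$ is almost surely constant.
\item[(b)] Under \eqref{eq:ident}, the meromorphic function $\zeta\mapsto m(\zeta\bm e)$ has a pole in $\mathbb C$ for some $\bm e\in\mathbb R^r$.
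\item[(c)] Under \eqref{eq:ident}, there are a tree $\pi$, a polydisc $\Omega$ and a constant $C$ such that
\[
|\Delta|\le C\big\|\Delta\,\cL\yt\cdot\cL f_\pi+D\,(g^*\cL f_\pi-\cL h)\big\|_\Omega
\]
for every $\Delta\in\mathbb R$ and every linear combination $h$ of tree functions.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:pole}.}
A constant $m_0$ solves \eqref{eq:m} if and only if $\cL\{\bm x^\top\bm\beta^*+g^*-(1-\gamma^*)m_0\}=0$. Since polynomials are dense in $C(\cZ)$, $\cL f=0$ is equivalent to $\E(e^\alpha f\mid\bm z)=0$. This proves (a).

For (b), we use three classical facts on entire functions of one variable \citep{boas,koosis}. An entire quotient of two functions of exponential type is of exponential type (Lindel\"of). The indicator $\limsup_{t\to\infty}t^{-1}\log|F(te^{i\vartheta})|$ of a nonzero function $F$ of exponential type is continuous in $\vartheta$, and its maximum is the type. A function of type zero that is bounded on $\mathbb R$ is constant (Bernstein).

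Choose $\bm e$ with $m(\bm e)\ne m(\bm0)$, and suppose that $F(\zeta)=\cL\yt(\zeta\bm e)/D(\zeta\bm e)$ is entire. Then $F$ is of exponential type, bounded on $\mathbb R$ and nonconstant. Put
\[
b=\max_{\bm u\in\cZ}\bm e^\top\bm u,\qquad \varphi(\zeta)=e^{-b\zeta}D(\zeta\bm e)/D(\bm0).
\]
On the right half-plane, $|\varphi|\le1$ and $|F\varphi|\le C$, so $\log^+|F|\le C-\log|\varphi|$. By the choice of $b$, $\log\varphi(t)=o(t)$ as $t\to+\infty$. Since $\log|\varphi|$ is subharmonic, the area mean of $\log^+|F|$ over the disc $|\zeta-t|<t$ is at most $C-\log\varphi(t)=o(t)$.

For fixed $|\vartheta|<\pi/2$, this disc contains the disc with center $te^{i\vartheta}\cos\vartheta$ and radius $t(1-|\sin\vartheta|)$. The function $\log^+|F|$ is nonnegative and subharmonic, so $\log^+|F(te^{i\vartheta}\cos\vartheta)|=o(t)$. Replacing $\bm e$ by $-\bm e$ treats the left half-plane. By continuity, the indicator of $F$ is nowhere positive. Thus $F$ has type zero and is constant, a contradiction. This proves (b).

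For (c), let $\zeta_0$ be a pole of $m(\zeta\bm e)$, of order $a\ge1$. Let $o$ be the smallest order of vanishing at $\zeta_0$ among the functions $\cL f_\tau(\zeta\bm e)$, where $\tau$ runs over all trees. It is finite because $D(\bm0)>0$. Let $\pi$ attain it. Choose a closed disc centered at $\zeta_0$ in which $D(\zeta\bm e)$ has no other zero, and integrate over its boundary to define
\begin{align}\label{eq:Lambda}
\Lambda(G)=\frac1{2\pi i}\oint(\zeta-\zeta_0)^{a-o-1}\frac{G(\zeta\bm e)}{D(\zeta\bm e)}\,d\zeta .
\end{align}
For a sufficiently large polydisc $\Omega$, $|\Lambda(G)|\le C\|G\|_\Omega$. The restriction of $g^*\cL f_\pi-\cL h$ to the line vanishes at $\zeta_0$ to order at least $o$. So $\Lambda\{D(g^*\cL f_\pi-\cL h)\}=0$. For $G=\cL\yt\cdot\cL f_\pi$, the integrand has exactly a simple pole at $\zeta_0$, and so $\Lambda(G)\ne0$. Applying $\Lambda$ to the function in (c) proves the inequality.\hfill$\blacksquare$

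\end{document}
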